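# Which Data Formats Can RPE-Square Undo? A Stride Dichotomy and Its Implications for Chain-of-Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

RPE-Square is a position embedding that was proposed to keep the data format from obstructing length generalization. We ask which changes of format it can carry out. For formats built by concatenating, interleaving and reversing digit strings, one invariant decides the answer: the *stride* of each string. If all strides are preserved, three layers perform the conversion at every scale. If a stride changes, no RPE-Square Transformer of any depth performs it with a non-negligible margin, even in exact real arithmetic. We then determine how much Chain-of-Thought (CoT) repairs the failure at fixed precision. With $m$ anchor tokens, the optimal length at scale $n$ is $\Theta\big(n(n/\log n)^{1/m}\big)$. The same lower bound holds for multiplying two $n$-bit numbers, however their digits are arranged.

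## 1 Introduction

A Transformer trained on small instances of a task often fails on large ones, and whether it fails depends on how the instances are written. Chen et al. (2025a) separate two causes. The model must extend a concept from a low-dimensional latent space to a high-dimensional one. It must also see through the data format that turns a latent variable into a string.

For the second problem they introduce RPE-Square. The query and the key each attend to a reference token, and the position bias compares their distances to these tokens. RPE-Square generalizes in their experiments on five tasks. In all five, the digits of the answer appear in the same order as those of the prompt. Example 1 shows what this leaves open.

**Example 1.** Consider the prompt $x_0\dots x_{n-1}+y_0\dots y_{n-1}=$ and three possible answers:

- the swapped string $y_0\dots y_{n-1}\,;\,x_0\dots x_{n-1}$;
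- the reversed string $x_{n-1}\dots x_0\,;\,y_{n-1}\dots y_0$;
- the interleaved string $x_0y_0\dots x_{n-1}y_{n-1}$.

The latent concept is the identity in each case, so any difference in difficulty comes from the format.

### 1.1 Our Main Works

**A Stride Dichotomy.** The stride of a digit string is the signed distance between its consecutive digits. Theorem 2 shows that RPE-Square converts between two formats without CoT exactly when all strides agree. In Example 1 it can swap, but it can neither reverse nor interleave. The negative half follows from Theorem 1, which covers arbitrary rearrangements and uses soft attention and real arithmetic throughout.

**The Exact Cost of Changing a Stride.** We call a position an anchor if it receives substantial weight as a reference token. A fixed-precision model has boundedly many anchors, although it may choose their positions from the input. Theorems 3 and 4 show that, with $m$ anchors, every stride-changing conversion costs $\Theta(n(n/\log n)^{1/m})$ tokens. Below a constant fraction of this length, exact-match accuracy is exponentially small.

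**Implications for Formats and Position Embeddings.** Theorem 5 shows that no data format lets multiplication escape the same lower bound. We also describe a modification of RPE-Square that can address any pair of strides.

Section 3 defines the model and the tasks, Section 4 states the main results, and Section 5 gives their implications. The proofs are in Appendix A.

### 1.2 Notations

Positions start at $0$, and $[i,j]$ denotes an interval of integers. For sets of integers, $F+F'$ and $F-F'$ are the sets of pairwise sums and differences. Constants in asymptotic notation may depend on the model and on parameters declared fixed, but never on the scale $n$.

## 2 Related Work

**Position embeddings for length generalization.** Position coupling (Cho et al., 2024), Abacus (McLeish et al., 2024) and 2D-RoPE (Wen et al., 2026) give related digits matching position labels. RPE-Square instead learns the alignment on top of the relative embedding of Shaw et al. (2018). Chen et al. (2025b) study when *some* position embedding suits a task. We know of no earlier characterization of what RPE-Square itself can do.

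**Limits at all lengths.** Huang et al. (2025) prove that finite-precision Transformers with local positional biases have logarithmic communication complexity and therefore cannot copy arbitrary strings. This obstruction survives CoT. It can be removed by a specially designed position relation (Jiang et al., 2025) or a growing vocabulary (Kraus et al., 2026). It does not apply to RPE-Square, which can copy and so passes linearly many bits from prompt to answer. Our proof of Theorem 1 is closer in spirit to the argument of Yao and Rivest (1978) that one-way heads cannot compare all mirrored blocks.

**Length of CoT.** Linear lower bounds for multiplication are known under hard attention (Amiri Bavandpour et al., 2025; Baliga and Kim, 2026), in models incomparable with ours. Closest to Section 4.2 is Hühne (1993). He simulates time $t$ on $k$ queues in time $O(t^{1+1/k})$ and proves a lower bound for *on-line* simulation that matches up to polylogarithmic factors. Li and Wang (2025) adapt his construction to Transformers whose offsets are set externally for each input length.

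The hierarchy of buffers in our upper bound comes from these two works. Our lower bounds are off-line, concern specific tasks, and allow offsets chosen by soft, input-dependent attention. For conversions, our bounds match up to a constant factor. The proofs also use crossing sequences (Hennie, 1965), min-wise hashing (Broder, 1997), and a lattice-point count of the kind used by Wong and Coppersmith (1974).

## 3 Format Conversion with RPE-Square

**Definition 1 (RPE-Square Transformer).** The model has a finite vocabulary, a token embedding, $L$ layers and a linear output map. A head has matrices $W_Q,W_K,W_V$ and a real table $(R_u)_{u\in\mathbb Z}$ with $\sum_u|R_{u+1}-R_u|<\infty$. Put $c(x,x')=(W_Qx)^\top W_Kx'$ and $\tau_j=\ln(j+2)$. On input vectors $x_0,x_1,\dots$, the head computes

$$a_j(l)=\operatorname{softmax}_{l\le j}\big(\tau_jc(x_j,x_l)\big),\qquad \beta_{ij}=\sum_{l\le j}\sum_{k\le i}a_j(l)\,a_i(k)\,R_{(j-l)-(i-k)},$$

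$$o_j=\sum_{i\le j}\operatorname{softmax}_{i\le j}\big(\tau_j(c(x_j,x_i)+\beta_{ij})\big)\,W_Vx_i .$$

A layer applies a Lipschitz feed-forward map to $x_j$ and the outputs $o_j$ of its heads.

The bias $\beta_{ij}$ is RPE-Square. We add the scaling $\tau_j$, in the manner of Chiang and Cholak (2022), so that fixed weights can attend sharply at all lengths. Our negative results also hold with $\tau_j=1$. The condition on $R$ covers finitely supported tables, clipped tables and tables with finitely many buckets.

A prompt begins with [BOS] and ends with "=". The *run* is the prompt followed by the greedily generated tokens, up to the first [EOS]. It is *correct* if the generated part ends with the required answer and [EOS]. Any tokens generated before the answer form the CoT. The run has *margin* $\gamma$ if the logit of each generated token exceeds all other logits by at least $\gamma$.

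**Definition 2 (Field Format and Stride).** Let the latent variable be $h\in(\{0,1\}^f)^n$, viewed as $f$ *fields* of $n$ bits each. Every field has its own two tokens. A *field format* partitions the fields into an ordered list of groups. Each group is written as a distinct separator followed by the $n$ dimensions, in ascending or descending order. Each dimension lists the fields of the group in a fixed order. The *stride* of a field is the size of its group, negated if the order is descending.

In the *conversion from $\phi$ to $\psi$*, the prompt is $\phi(h)$ and the answer is $\psi(h)$. The first separators of $\phi$ and $\psi$ are [BOS] and "=", respectively, and the two formats share no separator. In Example 1 the prompt has strides $(1,1)$, and the answers have strides $(1,1)$, $(-1,-1)$ and $(2,2)$.

Our lower bounds apply to a wider class of tasks.

**Definition 3 (Rearrangement and Spread).** Fix $\kappa\ge1$. A *rearrangement* of $n$ bits has a prompt and an answer of fixed lengths at most $\kappa n$. Bit $t$ is written at position $i_t$ of the prompt and at offset $i'_t$ of the answer. All other tokens are fixed. The *spread* is

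$$V=\frac{n}{\max_d|\{t: i'_t-i_t=d\}|}.$$

Copying has spread $1$. If a conversion changes the stride of a field, then fixing the other fields leaves a rearrangement of spread $n$, because the displacements are all different.

**Remark 1.** We study what one fixed model can represent at all scales. A negative result therefore applies to every training algorithm. A positive result does not assert that gradient descent finds the model.

## 4 Main Results

### 4.1 Conversion without Chain-of-Thought

**Theorem 1.** *For every RPE-Square Transformer and every $\kappa$ there is a constant $C$ such that the following holds for all large $n$. Let $0<\gamma\le1$ and $\Lambda=(\ln n)/\gamma$. Consider a rearrangement of $n$ bits with spread $V\ge\Lambda^{2C}$, and put $q=V/\Lambda^{C}$. The fraction of inputs whose run is correct, has margin $\gamma$ and uses at most $q$ CoT tokens is at most $2^{-q}$.*

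At constant margin, a polylogarithmic spread is thus enough to defeat the model. The reason is that, up to a small error, all the distributions $a_j$ in a layer are supported on polylogarithmically many positions. Detailed information can travel only along offsets determined by those positions.

For field formats this obstruction is the only one.

**Theorem 2 (Stride Dichotomy).** *Let $\phi$ and $\psi$ be field formats.*

1. *If every field has the same stride in both, then a three-layer RPE-Square Transformer with ReLU feed-forward maps converts $\phi$ to $\psi$ for all $n\ge1$, with margin $1$ and no CoT.*
2. *Otherwise, for every RPE-Square Transformer there is $c>0$ such that, for all large $n$, it converts at most a $2^{-\sqrt n}$ fraction of the inputs correctly with margin $n^{-c}$ and at most $\sqrt n$ CoT tokens.*

**Example 2.** The construction for part 1 also solves the two main tasks of Chen et al. (2025a) at every scale: unaligned copy, and unaligned addition with least significant digits first (Appendix A.2). Now write padded addends with the most significant digit first and reverse only the sum, following the digit order of Lee et al. (2023). Setting one addend to zero leaves a reversal. By Theorem 1, no RPE-Square Transformer solves this version at all scales with a fixed margin and no CoT.

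### 4.2 Conversion with Chain-of-Thought

To determine the cost exactly, we adopt a finite-precision convention similar to that of Huang et al. (2025). No margin is assumed in this subsection.

**Definition 4 (Quantized Model and Anchors).** A *quantized model* is as in Definition 1, with three changes:

- All hidden vectors lie in a finite set $\mathcal H$, and the feed-forward maps are arbitrary functions into $\mathcal H$.
- Each $\beta_{ij}$ is rounded to the nearest multiple of a constant $\delta\in(0,1]$.
- For a constant $\rho\ge1$, every table has $R_u=0$ when $|u|>\rho$.

A position $l\ge1$ is an *anchor* of a token sequence if $a_j(l)\|R\|_1\ge\delta/4$ for some head and some query $j$.

The third condition holds for a zero-initialized table trained on bounded lengths, since its distant entries receive no gradient.

Every quantized model has boundedly many anchors. Indeed, a query gives equal weight to equal vectors. An anchor is therefore among the first $4\|R\|_1/\delta$ occurrences of its vector, and a head contributes at most $4\|R\|_1|\mathcal H|/\delta$ anchors.

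**Theorem 3.** *Fix a quantized model, $m\ge1$ and $\kappa$. There is $c>0$ such that the following holds for all large $n$ and every rearrangement of $n$ bits with spread $V\ge2$. The fraction of inputs whose run is correct, has at most $m$ anchors and has length at most $cn(V/\ln V)^{1/m}$ is at most $2^{-n/200}$.*

**Theorem 4.** *Fix $m\ge1$, and let $t(N)$ be $N$ or $N\lceil\log_2N\rceil$. Suppose that a multitape Turing machine computes the answer to a prompt of length $N$ in time $O(t)$. Then a three-layer quantized model is correct on all prompts, with at most $m$ anchors and runs of length $O\big(t\,(t/\log t)^{1/m}\big)$.*

A machine with one tape per field converts between field formats in linear time. The two theorems therefore match.

**Corollary 1.** *For every stride-changing conversion and every $m\ge1$, the optimal worst-case run length of a quantized model with at most $m$ anchors is*

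$$\Theta\Big(n\,(n/\log n)^{1/m}\Big).$$

Reversal thus costs $\Theta(n^2/\log n)$ with one anchor and $\Theta(n^{3/2}/\sqrt{\log n})$ with two. Each further anchor gives a polynomial saving, but no quantized model reaches $n^{1+o(1)}$. For a given number of anchors, depth beyond three layers affects only the constant.

## 5 Further Implications

### 5.1 Data Formats for Multiplication

A good format removes the need for CoT in addition. No format does so for multiplication. Here a *format* places the bits of two $n$-bit factors and of their product at arbitrary fixed positions of a prompt and an answer, each of fixed length at most $\kappa n$. All other tokens are fixed.

**Theorem 5.** *The conclusion of Theorem 3 holds with $V=n$ for the multiplication of two uniform $n$-bit numbers, in every format.*

Multitape machines multiply $n$-bit numbers in time $O(n\log n)$ (Harvey and van der Hoeven, 2021). For the usual formats, Theorem 4 then gives runs of length $O(n^{1+1/m}\log n)$. Hence the exponent $1+1/m$ is exact for multiplication as well.

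### 5.2 Position Embeddings for Other Strides

Suppose that a field has stride $\sigma$ in the prompt and $\sigma'$ in the answer. Replace the index $(j-l)-(i-k)$ by

$$\sigma(j-l)-\sigma'(i-k),$$

and let the query choose both reference tokens. Take $l$ to be the separator that opens the current answer group. Take $k$ to be the separator that opens the source group if $\sigma\sigma'>0$, and the one that closes it otherwise.

At the required source position $i$, this index is a constant independent of the dimension and of $n$, and its value determines $i$. A table with one nonzero entry therefore points to the right digit. We have not tested whether this embedding trains well.

## 6 Conclusion and Discussion

Among conversions between field formats, RPE-Square performs exactly the stride-preserving ones without CoT. At fixed precision, all the others have the same polynomial cost, which is set by the number of anchors.

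The results are asymptotic, and their constants depend on the size of the model. Theorem 1 needs a margin, while Theorem 3 needs quantization and finitely supported tables. We leave open the optimal CoT length in exact arithmetic or with clipped tables, as well as the logarithmic gap for multiplication.

## A Proofs

### A.1 Proof for Theorem 1

Call a run *successful* if it has the three properties in the theorem. Its length is at most $4\kappa n$. Put $\varepsilon=\Lambda^{-2L-2}$.

**Lemma 1.** *On sequences of length at most $4\kappa n$, there is an $L$-layer surrogate whose logits are within $\gamma/3$ of the model's. The input $x_0,x_1,\dots$ of each surrogate layer has a* sketch *of $\Lambda^{O(1)}$ bits with the following properties.*

1. *The sketch, $i$ and $x_i$ determine the* type *of position $i$, and there are $\Lambda^{O(1)}$ types.*
2. *The sketch determines a set $S\ni0$ of $\Lambda^{O(1)}$ nonnegative integers.*
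3. *Let $N_y$ be the histogram of types on $[0,y]$, with $N_y=0$ for $y<0$. The output at $j$ is determined by the sketch, $j$ and $(N_{j-s})_{s\in S}$.*

*Proof.* Attention takes convex combinations, so all hidden vectors of the model lie in a fixed ball. The surrogate rounds embeddings and layer outputs to an $\varepsilon$-grid in a slightly larger ball. This grid has $\Lambda^{O(1)}$ points. The surrogate also replaces $\beta_{ij}$ by an approximation $\tilde\beta_{ij}$, which we now define.

Let $n_\alpha(y)$ count the occurrences of the grid vector $\alpha$ on $[0,y]$. Round it down to the nearest element $\hat n_\alpha(y)$ of $\{0\}\cup\{\lceil(1+\varepsilon)^r\rceil:r=0,1,\dots\}$. Then

$$\hat n_\alpha\le n_\alpha\le(1+\varepsilon)\hat n_\alpha .$$

A *landmark* is a position at which some $\hat n_\alpha$ increases. There are $\Lambda^{O(1)}$ landmarks, including $0$. The sketch lists them together with their vectors, and so determines every $\hat n_\alpha$.

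Let $\hat\imath$ be the last landmark at or before $i$. The type of $i$ is $(x_i,\hat\imath)$. Since $\hat n_\alpha(i)=\hat n_\alpha(\hat\imath)$, summing over $\alpha$ gives $i+1\le(1+\varepsilon)(\hat\imath+1)$. Hence $0\le\tau_i-\tau_{\hat\imath}\le\varepsilon$.

For $y\le i$,

$$\sum_{k\le y}a_i(k)=\frac{\sum_\alpha n_\alpha(y)\,e^{\tau_ic(x_i,\alpha)}}{\sum_\alpha n_\alpha(i)\,e^{\tau_ic(x_i,\alpha)}}.$$

Define $\tilde a_i$ by replacing $n_\alpha$ with $\hat n_\alpha$ and $\tau_i$ with $\tau_{\hat\imath}$. This is a probability distribution on the landmarks, determined by the sketch and the type of $i$. Each term changes by a factor $1+O(\varepsilon)$, so the two cumulative distribution functions differ by $O(\varepsilon)$.

Cut $\mathbb Z$ wherever the cumulative variation of $R$ passes a multiple of $\varepsilon$. This gives a step function $\tilde R$ within $\varepsilon$ of $R$ that has $O(1/\varepsilon)$ jumps. Define $\tilde\beta_{ij}$ from $\tilde a_j,\tilde a_i,\tilde R$.

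By summation by parts, replacing $a_j$ with $\tilde a_j$ changes the bias by at most $O(\varepsilon)$ times the total variation of $R$. The same holds for $a_i$. Thus $|\beta_{ij}-\tilde\beta_{ij}|=O(\varepsilon)$, and a surrogate layer is within $O(\varepsilon\log n)$ of the exact layer on the same input.

Perturbing all inputs of an exact layer by at most $\eta$ changes each $a_j$ by $O(\eta\log n)$ in $\ell_1$. It therefore changes each bias by $O(\eta\log n)$ and each output by $O(\eta\log^2n)$. The final error is $O(\varepsilon\log^{2L}n)\le\gamma/3$ for large $n$.

Let $S$ consist of $0$, $1$ and all nonnegative numbers $l-k+u$, where $l,k$ are landmarks and $\tilde R_u\ne\tilde R_{u-1}$ in some head. For fixed types of $i$ and $j$, the bias $\tilde\beta_{ij}$ is constant on $s\le j-i<s'$ whenever $s<s'$ are consecutive in $S\cup\{\infty\}$. The histogram of these keys is $N_{j-s}-N_{j-s'}$. The type of $j$ is given by $N_j-N_{j-1}$. These data determine the output. ∎

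For a successful run, let $S_1,\dots,S_L$ be the sets of its surrogate layers, and put $S^*=S_1+\dots+S_L$. For an interval $I$ of the prompt, put $I_0=I$ and $I_r=I+S_1+\dots+S_r$. Each $I_r$ is a union of at most $|S^*|$ intervals.

The *record* of the run and $I$ consists of:

- the interval $I$ and all the sketches;
- for each $r<L$, the histograms $N_y$ of layer $r+1$ at those right endpoints $y$ of maximal intervals of $I_r$ that lie in the run.

Choose $C_0$ so that $K=\Lambda^{C_0}$ bounds both $|S^*|$ and the number of bits in a record. Set $C=C_0+1$ and $\ell=\lfloor V/(4K)\rfloor$.

Suppose that a bit is written at position $i$ of the prompt and at position $j+1$ of the run, inside the answer. Call it *far* if $j-i$ has distance at least $\ell$ from $S^*$. At most $2\ell K\cdot n/V\le n/2$ bits are not far. Split the prompt into at most $2\kappa n/\ell$ intervals of length at most $\ell$. One of them, $I$, contains at least $\ell/(4\kappa)\ge V/(32\kappa K)$ far bits. Assign its record to the run. The record and the CoT determine which bits are far.

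We claim that the record, the CoT and the bits other than the far bits of $I$ determine the input. Suppose that two different successful runs agree on all these data. Let $j^*+1$ be the first position after the prompt at which they differ. It holds a far bit of $I$, so $j^*\notin I_L$.

We show by induction on $r$ that the surrogate vectors after $r$ layers agree on $[0,j^*]\setminus I_r$. This is clear for $r=0$. Assume it for $r$. The histograms of layer $r+1$ agree at the right endpoints of $I_r$, and the types agree on $[0,j^*]\setminus I_r$. Hence $N_y$ agrees for all $y\le j^*$ outside $I_r$. If $j\le j^*$ lies outside $I_{r+1}$, then $j-s\notin I_r$ for every $s\in S_{r+1}$. Lemma 1 gives equal outputs at $j$.

The surrogate logits at $j^*$ are therefore equal. Because of the margin, the model generates the same token at $j^*+1$ in both runs. This contradiction proves the claim.

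There are $2^{O(q)}$ possible CoTs, and $K\le q$. The fraction of successful inputs is consequently at most

$$2^{O(q)-V/(32\kappa K)}=2^{O(q)-\Lambda q/(32\kappa)}\le2^{-q}$$

for large $n$. ∎

### A.2 Proof for Theorem 2

For part 2, fix all fields except one whose stride changes. Apply Theorem 1 with $V=n$ and $\gamma=n^{-1/(4C)}$. For large $n$ we have $\Lambda^{2C}\le n$ and $q\ge\sqrt n$. Averaging over the fixed fields gives the claim.

For part 1 we introduce rules that will also be used for Theorem 4. *Flags* $0,\dots,m$ are disjoint sets of tokens, with flag $0$ equal to [BOS]. Each flag occurs at most once, and they occur in order, at positions $0=p_0<p_1<\cdots$. The *tag* of a position is the number of the last flag at or before it.

A *lookup rule* computes the token after position $j$ from the tokens and tags at finitely many addresses

$$j-(p_\mu-p_\nu)-u,\qquad \mu\ge\nu\text{ and }u\in\mathbb Z\text{ fixed}.$$

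An address is *void* if it lies outside $[0,j]$ or involves a flag that has not occurred. The output must not depend on what a void address returns. A *counting* lookup rule may also use the signs of finitely many integer linear forms in the token counts.

**Lemma 2.** *Every lookup rule is implemented with margin $1$ by a three-layer RPE-Square Transformer with ReLU feed-forward maps. Every counting lookup rule is implemented by a three-layer quantized model whose anchors are among $p_1,\dots,p_m$.*

*Proof.* Encode tokens and tags by bits, and include a constant coordinate, so that scores can depend on the key alone. Let $g$ be a large constant. Positions scoring at least $g$ below the maximum receive total softmax weight at most $(j+2)^{1-g}\le2^{1-g}$. When a single key leads by $g$, the ReLU map $\xi\mapsto\min(1,\max(0,2\xi-\frac12))$ therefore recovers its bits exactly.

The first layer computes the tags. It uses one head per flag, with $R=0$, score $g$ on that flag and score $0$ elsewhere.

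Now consider an address with either $\mu=\nu=0$ and $u\ge0$, or $\mu>\nu$ and $u<0$. Use the table whose only nonzero entry is $R_u=12g$, and give key $i$ the score

$$g\cdot\mathbf 1[i\in\{0,p_\nu,p_\mu\}]-24g\cdot\mathbf 1[\text{the tag of }i\text{ is less than }\nu].$$

Up to an $\ell_1$ error of $2^{2-g}$, the distribution $a_i$ is the point mass at $0$ before flag $\nu$. From flag $\nu$ onward, it is uniform on $\{p_\nu,p_\mu\}\cap[0,i]$. For large $g$, only flags can be anchors. Moreover each bias, rounded or not, is within $1$ of its value under these ideal distributions.

Suppose that the address $i^*$ is not void. If $\mu=\nu=0$, the ideal bias is $12g$ at $i^*$ and $0$ elsewhere. If $\mu>\nu$, a key $i\ge p_\nu$ has nonzero ideal bias only when $j-i=u+l-k$ for some $l,k\in\{p_\nu,p_\mu\}$. Since $u<0\le j-i$, this forces $(l,k)=(p_\mu,p_\nu)$, and hence $i=i^*$. We have $i^*>p_\nu$, and its ideal bias is at least $3g$.

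In both cases, score plus bias is at least $3g-1$ at $i^*$. It is at most $g+1$ at every other key, including the penalized keys before $p_\nu$. So the head retrieves $i^*$.

Place the heads with $\mu=\nu=0$ in layer two; they serve all addresses with $\mu=\nu$. Place the other heads in layer three. For $\mu>\nu$ and $u\ge0$, layer two stores at each position $i$ the data of position $i-u-1$. Layer three retrieves these data with the head for $(\mu,\nu,-1)$.

The last feed-forward map computes the indicator of each next token as its logit. Write this Boolean function as the maximum, over all subcubes on which it equals $1$, of the minimum of the literals defining the subcube. This is a ReLU network, and it remains correct when void addresses return arbitrary values in $[0,1]$.

In the quantized model, threshold all retrieved coordinates at $\frac12$. A head with zero scores and $R=0$ returns the token frequencies, which determine the signs of the linear forms. ∎

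To prove part 1, take the separators as flags. The last token and its tag determine which field is due. Suppose that this field lies in the groups opened at $p_\nu$ in the prompt and at $p_\mu$ in the answer. Let its ranks in these groups be $e$ and $e'$. Since its two strides agree, the required bit is at

$$j+1-(p_\mu-p_\nu)+e-e'.$$

After the last dimension, this address still lies in $[0,j]$, but its tag is no longer $\nu$. The rule then emits the next separator or [EOS]. This is a lookup rule, so Lemma 2 applies. ∎

For the addition in Example 2, take [BOS], "+" and "=" as flags. The query $j=p_2+k$ finds the digits $x_k$ and $y_k$ at $j-p_2+1$ and $j-(p_2-p_1)+1$, with $x_{k-1}$ and $y_{k-1}$ one position earlier. Anything other than a digit with the correct tag is treated as absent, with value $0$. There is a carry exactly when $k\ge1$ and $x_{k-1}+y_{k-1}$ exceeds the last generated digit. The rule emits the next digit of the sum, or [EOS] if both digits are absent and there is no carry. Copying is the same with a single operand and no carry.

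### A.3 Proof for Theorem 3

The *layout* of a run is the pair $(T,P)$, where $T$ is its length and $P$ consists of $0$ and its anchors. Fix a layout with $|P|\le m+1$, and put

$$S=\{p-p'+u\ \ge0:\ p,p'\in P,\ |u|\le2\rho\}.$$

This set has bounded size and contains $0$ and $1$.

For the input $x_0,\dots,x_{T-1}$ of a layer, the *view* at $j$ is $v_j=(x_{j-d})_{d\in S}$, with blanks at negative positions. In this subsection, $N_j$ denotes the histogram of $v_0,\dots,v_j$. It has boundedly many coordinates.

**Lemma 3.** *Among inputs whose anchors in the given layer lie in $P$, the output at $j$ is a function of $(j,v_j,N_j)$.*

*Proof.* For a head with $R=0$, the output depends only on $j$, $x_j$ and the counts of vectors. Consider a head with $R\neq0$, and write $d=j-i$. Then

$$\beta_{ij}=\sum_{|u|\le\rho}R_u\sum_{l-k=d-u}a_j(l)\,a_i(k).$$

Suppose that $d\notin P-P+[-\rho,\rho]$. Every term then has $l\notin P$ or $k\notin P$, and the corresponding weight is below $\delta/(4\|R\|_1)$. Each inner sum is below $\delta/(2\|R\|_1)$, so the bias rounds to $0$.

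For each remaining $d$, the vector $x_i$ is part of $v_j$. The normalizing constants of $a_j$ and $a_i$ are determined by the marginals of $N_j$ at offsets $0$ and $d$. Put $u^\pm=\max(\pm u,0)$. The pairs $(l,k)$ in the inner sum are exactly the nonnegative pairs

$$(y-u^+,\ y-d-u^-),\qquad y\le j.$$

Both $u^+$ and $d+u^-$ belong to $S$. So $N_j$ determines how often each pair of vectors occurs in this sum, and hence determines $\beta_{ij}$.

All other keys have rounded bias $0$ and contribute only through the counts of their vectors. These counts follow from $N_j$ and $v_j$. ∎

A *colouring* is a partition of $[0,T-1]$ into sets $A$ and $B$. Let $I$ consist of $P$ and every position whose distance to some position of the other colour belongs to $S$. Let $J$ be the set of $j$ such that $j$ and $j+1$ have different colours.

The *transcript* of a run lists its tokens and all its hidden vectors on $I$, together with the histograms $N_j$ of all layers for $j\in J$.

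**Lemma 4.** *Among runs with the same prompt length, layout and transcript, the tokens on $B$ are determined by the prompt tokens on $B$. The same holds for $A$.*

*Proof.* Given two such runs, form the hybrid sequence that follows the first on $A$ and the second on $B$. We show by induction on the layers that its hidden vectors also follow the first run on $A$ and the second on $B$.

Assume this for the input of a layer. The two runs agree on $I$, so each view of the hybrid equals the view of the run that owns that position. Their histograms agree at every change of colour. By induction on $j$, the hybrid histogram $N_j$ also equals that of the run that owns $j$.

We check that the hybrid has no new anchor in this layer. Suppose that a query $j$, say in $A$, gives anchor weight to a position holding the vector $\alpha$. In the first run, $j$ has the same vector and the same prefix counts, so it gives the same weight to each occurrence of $\alpha$. All those occurrences in $[0,j]$ therefore lie in $P$. The hybrid agrees with the first run on $P$ and has equally many occurrences of $\alpha$ in $[0,j]$. Its occurrences lie in $P$ too. Lemma 3 now completes the induction.

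Each generated token of the hybrid is thus the model's prediction from the preceding position. At a change of colour, this uses the agreement of the tokens on $I$. Also, [EOS] appears only at the end. Hence the hybrid is the run on the hybrid prompt.

If the two prompts agree on $B$, the hybrid prompt is the first prompt. The hybrid is then the first run, so the two runs agree on $B$. ∎

Along $J$, each coordinate of a histogram is a nondecreasing sequence in $[0,T]$. For every $\lambda\ge2$, the number of such sequences is

$$\binom{T+|J|}{|J|}\le\lambda^{|J|}(1+1/\lambda)^{T+|J|}\le\lambda^{|J|}e^{2T/\lambda}.$$

Hence, for a constant $C_1$, the number of transcripts is at most

$$\exp\big(C_1(|I|+|J|\ln\lambda+T/\lambda)\big).\tag{1}$$

**Lemma 5.** *There is $c\in(0,\frac12]$ such that the following holds for all large $n$. Let $2\le V\le n$ and $n\le T\le cn(V/\ln V)^{1/m}$. Let $E$ be a nonempty set of pairs of positions in which every first entry precedes every second entry. Suppose that the differences of the pairs lie in an interval of length $2\kappa n$, and that each difference occurs at most $|E|/V$ times. Then some colouring admits at most $e^{n/200}$ transcripts and separates at least $|E|/8$ pairs.*

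*Proof.* Note that $T\le n^2$. Let $p=\max P$ and $c_0=1/(800C_1)$.

Suppose first that $p\le c_0n$. Change colour once, between the first entries and the second entries. All pairs are separated, $|I|\le2p+O(1)$ and $|J|=1$. Bound (1) with $\lambda=T$ gives the claim.

Now suppose that $p>c_0n$. List the anchors as $p_1,\dots,p_m$, with repetitions if needed and with $p_m=p$. For a small constant $c_1\le\frac12$, put

$$D=\lfloor c_1(V/\ln V)^{1/m}\rfloor,\qquad D_0=D\lceil\ln V\rceil,$$

$$F=\Big\{e_0+\sum_{r=1}^me_rp_r:\ 0\le e_0<D_0,\ \ 0\le e_1,\dots,e_m<D\Big\}.$$

We will take $c\le c_1$. The assumptions on $T$ then give $1\le D\le V$ and $T/D\le2cn/c_1$.

To count the elements of $F-F$ in an interval of length $2\kappa n$, first choose all coefficients except that of $p_m$. At most $2\kappa/c_0+1$ choices remain for the last one. The count is at most

$$2D_0(2D)^{m-1}(2\kappa/c_0+1)\le V/2$$

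when $c_1$ is small enough. Thus at least half of the pairs have their difference outside $F-F$.

Give every integer an independent uniform priority in $(0,1)$ and an independent fair colour. Colour position $j$ with the colour of the lowest-priority element of $j+F$.

A pair whose difference lies outside $F-F$ has disjoint windows and is separated with probability $\frac12$. The expected fraction of separated pairs is therefore at least $\frac14$. It follows that this fraction is at least $\frac18$ with probability at least $\frac17$.

Positions $j$ and $j+d$ can have different colours only if the lowest priority in the union of their windows lies in the symmetric difference. This has probability at most $2|F\setminus(F+d)|/|F|$. The set $F\setminus(F+d)$ consists of the first terms of the maximal progressions of difference $d$ in $F$. Each such progression has at least $D$ terms for $d=p_r$, and at least $D_0$ terms for $d=1$. The separation probabilities are thus at most $2/D$ and $2/D_0$, respectively.

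By a union bound, the separation probability is $O(1/D)$ for every $d\in S$. Consequently,

$$\mathbb E|I|=O(1+T/D),\qquad \mathbb E|J|\le2T/D_0 .$$

With $\lambda=V$, the exponent in (1) has expectation $O(1+T/D)$. This is at most $n/1600$ for small $c$ and large $n$. By Markov's inequality, the exponent exceeds $n/200$ with probability at most $\frac18<\frac17$. Some colouring therefore has both properties. ∎

We now count the runs described in Theorem 3. They have at most $n^{2m+2}$ layouts. A layout fixes the position of the answer. Let $E$ pair each bit's position in the prompt with its position in the answer, and apply Lemma 5.

After exchanging the colours if necessary, at least $n/16$ bits lie in $A$ in the prompt and in $B$ in the answer. Among correct runs with a given transcript, Lemma 4 shows that the prompt tokens on $B$ determine these bits. Each transcript therefore accounts for at most a $2^{-n/16}$ fraction of the inputs. The total fraction is at most

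$$n^{2m+2}\,e^{n/200}\,2^{-n/16}\le2^{-n/200}$$

for large $n$. ∎

### A.4 Proof for Theorem 4

By Lemma 2, it suffices to give a counting lookup rule with flags $0,\dots,m$.

**Counters and flags.** CoT tokens come from an alphabet disjoint from that of the prompt. Each records a control state and a bounded increment for each of finitely many counters. The counter values, $N$, the current position and the constant $1$ are all linear forms in the token counts. The rule can therefore run a counter machine with comparisons. By enlarging the control, it can run several such machines in parallel, or execute any fixed number of instructions per token.

A counter can hold a string over the Turing machine's alphabet as a number in a fixed base. Choose an integer $\theta\ge2$ so that, for all $w\ge1$, a push or pop on a string of at most $2w$ symbols takes at most $2^{\theta w}$ steps.

Let $s$ be a constant multiple of $t$ that is at least $4N$ and at least twice the running time. Let $w$ be the least positive integer with $w4^{\theta mw}\ge s$, and put

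$$b=4^{\theta w},\qquad G=w2^{\theta w},\qquad \ell_r=wb^r\quad(0\le r\le m).$$

Then $\ell_m=\Theta(t)$, $b=\Theta((t/\log t)^{1/m})$ and $w^2G\le b$.

Repeated doubling and addition compute these numbers in $O(\ell_m)$ instructions. After a constant speed-up, they are ready before position $\ell_m$. Emit flag $1$ at position $\ell_m$, and flag $r+1$ at position $\ell_m+\ell_r$ for $1\le r<m$. Each of $\ell_1,\dots,\ell_m$ is now a distance between two flags.

**Rings.** For $1\le r\le m$, *ring $r$* is a cyclic array of $\ell_r$ cells with finitely many tracks. The token at position $j\ge\ell_m$ records the new content of cell $j\bmod\ell_r$ of every ring.

At positions $\ell_m,\dots,2\ell_m-1$, the rule copies the first $\ell_m$ tokens to one track of ring $m$, treating CoT tokens as blanks. All other tracks start blank. From then on, when generating token $j$, the rule reads the current and the next cell of ring $r$ at positions $j-\ell_r$ and $j+1-\ell_r$. Counters that move back and forth between $0$ and $\ell_r$ signal the multiples of $\ell_r$, for $0\le r\le m$.

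**Stacks.** Replace each tape by two stacks. Store each stack on levels $0,\dots,m$, with the lower levels holding the symbols nearer its top. Level $r$ holds at most $2\ell_r$ symbols, and a counter records its occupancy.

Level $0$ is a string in a counter. Level $r\ge1$ consists of two tracks of ring $r$, each divided into $b$ *slots* of $\ell_{r-1}$ cells and filled from the first slot. A push or pop at level $0$ costs $O(b)$ steps.

Before a full level $r$ receives symbols, it transfers its bottom $\ell_r$ symbols to the first free slot of level $r+1$. Before an empty level $r$ gives symbols, it takes the last occupied slot of level $r+1$. No stack will be tall enough to overflow level $m$.

**Transfers.** We show that a transfer between levels $r$ and $r+1$ costs $O(b\ell_r)$ steps.

For $r\ge1$, ring $r$ makes exactly one revolution, in phase, while a slot of ring $r+1$ passes. The rule finds the slot by counting and copies it cell by cell. Together with moving the remaining half of a full level to its first track, this takes $O(\ell_{r+1})=O(b\ell_r)$ steps.

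For $r=0$, a counter cannot absorb $w$ consecutive symbols as quickly as they pass. We therefore store the tracks of level $1$ in *skewed* form: for $0\le i<w$, the cells congruent to $i$ modulo $w$ are rotated forward by $iG$ places. This is a permutation because $w$ divides both $G$ and $\ell_1$. Slot $k$ then occupies the cells

$$kw+i(G+1)\pmod{\ell_1},\qquad 0\le i<w.$$

There is enough time between consecutive cells of a slot for one push or pop. The other string operations, such as extracting the bottom half of level $0$, take $O(w2^{\theta w})$ steps. The transfer costs $O(\ell_1+wG)=O(b\ell_0)$.

A track is skewed when it enters level $1$ from level $2$ or from the prompt. It is unskewed before it leaves for level $2$ or is printed. To do either, treat the $w$ residue classes in turn. Move a class to a spare track, rotate that track by one cell $iG$ times, and move the class back.

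One rotation in either direction takes $O(1)$ revolutions, since the rule sees the next cell and can hold a symbol in its control. The total is $O(w^2G\,\ell_1)=O(b\ell_1)$ steps, within the claimed cost.

**Input, output and total cost.** The track copied from the prompt is the initial level $m$ of an input stack. The rule pops it onto the Turing machine's tape, simulates the machine, and pushes the answer and an end marker onto an output stack. It then pushes blanks until the first track of that stack's level $m$ is full. This track now begins with the answer.

Just before the next revolution of ring $m$, the rule emits a marker token. Once the count of this marker is positive, it prints the track as plain answer tokens by reading $\ell_m$ positions back. It emits [EOS] at the end marker, which it reaches within one revolution.

There are $M_{-1}=O(t)$ pushes and pops on each stack. Let $M_r$ be the number of its symbols transferred between levels $r$ and $r+1$. Each such transfer leaves level $r$ exactly half full. Before the next one, level $r$ must therefore exchange at least $\ell_r$ symbols with level $r-1$, or with the Turing machine if $r=0$. Thus $M_r\le M_{r-1}+\ell_r$, and $M_r=O(t)$ for all $r$.

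Each transferred symbol costs $O(b)$ steps. The run has length $O(tb)=O\big(t(t/\log t)^{1/m}\big)$. ∎

### A.5 Proof for Theorem 5

Fix a layout. Let $E$ consist of all pairs formed by one of the first $n$ digit positions of the prompt and one of the last $n$. There are $n^2$ pairs, and each difference occurs at most $n$ times. Lemma 5 with $V=n$ gives a colouring that separates at least $n^2/8$ pairs. Each digit position belongs to $n$ pairs, so each colour contains at least $n/8$ input digits.

Split the factors by colour as $X=X_A+X_B$ and $Y=Y_A+Y_B$, keeping the place values. After exchanging $X$ and $Y$ if necessary, $A$ contains at least as many digits of $X$ as of $Y$. Then $B$ contains at least as many digits of $Y$ as of $X$. Hence $X_A$ and $Y_B$ each have at least $n/16$ free bits.

Fix a transcript. Let $\mathcal R$ be the set of inputs whose run is correct and has this layout and transcript, and let $\varrho$ be its density. By Lemma 4, there are functions $g_A$ and $g_B$ such that, on $\mathcal R$,

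$$XY=g_A(X_A,Y_A)+g_B(X_B,Y_B).$$

Draw two $A$-parts and two $B$-parts of the input independently and uniformly, marking the second of each with primes. By two applications of the Cauchy–Schwarz inequality, all four combinations lie in $\mathcal R$ with probability at least $\varrho^4$. In that event, the alternating sum of the four identities gives

$$(X_A-X_A')(Y_B-Y_B')+(Y_A-Y_A')(X_B-X_B')=0 .$$

We have $X_A=X_A'$ with probability at most $2^{-n/16}$. Otherwise, given all the other variables, at most one value of $Y_B'$ satisfies the equation. Therefore $\varrho^4\le2\cdot2^{-n/16}$.

Summing over layouts and transcripts bounds the fraction of inputs by

$$n^{2m+2}\,e^{n/200}\,2^{1/4-n/64}\le2^{-n/200}$$

for large $n$. ∎
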